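# The Exact Regret of Empirical Welfare Maximization with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the regret of empirical welfare maximization (EWM) over linear threshold rules, including its leading constant, when the number of covariates $d$ grows at any rate slower than the sample size $n$. For Gaussian covariates, the worst-case expected regret is asymptotic to $1.0906\ldots\times\sigma\sqrt{d/n}$, where $\sigma^2$ bounds the second moment of the welfare score. At a regular decision boundary, and for a wider family of covariate distributions, regret concentrates around an explicit multiple of $(d/n)^{2/3}$. The same result gives the exact estimation error of the maximum score estimator in growing dimension. It also measures the gain from efficient welfare estimation and yields an Akaike-type criterion that matches the best full-sample EWM rule. The proofs connect EWM to spherical spin glasses through a new Gaussian comparison inequality of optimal order.

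## 1 Introduction

A decision-maker who assigns treatment by comparing a linear index with a cutoff must decide how many covariates the index should use. Each covariate may improve targeting, but its coefficient has to be learned. Weighing the two effects requires knowing how much welfare is lost to estimation.

Existing theory answers with bounds. Ponomarev and Shi (2026), building on Kitagawa and Tetenov (2018) and Athey and Wager (2021), bound the expected regret of EWM by $58\sqrt{\mathbb E[\Gamma^2]\,VC/n}$, where $\Gamma$ is the doubly robust score. Their minimax lower bound has the constant $0.16$. The upper bound improves on the trivial one only with more than 3,000 observations per VC dimension. It also cannot tell whether an efficient score lowers the regret itself, or how their Adaptive Welfare Maximization (AWM) rule compares with the best EWM rule. As they point out, the estimated policy is hard to study directly.

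In this paper, we compute the regret of linear threshold rules when $d\to\infty$ and $d/n\to0$. (We write $\boldsymbol\pi$ for the number $3.14\ldots$ and $\pi$ for policies.) There are two main results. First, with Gaussian covariates, the exact worst-case constant is

$$C_*=\frac1{\sqrt{2\boldsymbol\pi}}\left(1+\frac{\boldsymbol\pi/2+\log(1+\sqrt2)}{\sqrt2}\right)=1.0906\ldots\tag{1}$$

Second, at a regular decision boundary, the realized regret divided by

$$\rho_n=\frac34\left(\frac{s^2}{2\boldsymbol\pi\kappa}\right)^{1/3}\left(\frac dn\right)^{2/3}\tag{2}$$

converges to one. Here $s$ measures the noise among individuals at the optimal cutoff, and $\kappa$ measures how fast the average treatment effect changes there. The policy class may be misspecified and the noise heteroskedastic. Only these two scalars matter.

The proofs have two steps. We first replace the empirical welfare process by a Gaussian one. For this we show that the expected maximum of $N$ bounded i.i.d. sums is within $O(\log N)$ of its Gaussian counterpart, for every covariance matrix. The Gaussian problem then reduces to the ground state energy of a spherical spin glass, which we evaluate in closed form.

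Our work belongs to the literature on statistical treatment choice that follows Manski (2004), and on complexity selection in that setting (Mbakop and Tabord-Meehan, 2021). EWM over linear rules is a weighted form of the maximum score estimator of Manski (1975). For fixed $d$, Kim and Pollard (1990) describe its limit as the maximizer of a Gaussian process, and Crippa (2025) derives the distribution of regret for a scalar threshold. For growing $d$, Mukherjee, Banerjee, and Ritov (2021) obtain rates of convergence. Exact high-dimensional risk formulas, such as those of Sur and Candès (2019), typically rely on a convex objective. The EWM objective is neither concave nor continuous, and we know of no earlier rigorous formula for its regret in growing dimension. Section 3.3 discusses the related work in probability and physics.

Section 2 states the assumptions, Section 3 presents the results, and Section 4 concludes. The Appendix contains the proofs.

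## 2 Setup

Let $X\in\mathbb R^d$ be the covariates that a rule may use, and let $\tau(X)$ be the conditional average treatment effect. A *score* is a variable $\Gamma$ with $\mathbb E[\Gamma\mid X]=\tau(X)$, such as the inverse propensity weighted or the doubly robust score. The welfare gain of a rule $\pi$, and its estimate from $n$ i.i.d. observations, are

$$V(\pi)=\mathbb E[\pi(X)\Gamma],\qquad \tilde V_n(\pi)=\frac1n\sum_{i=1}^n\pi(X_i)\Gamma_i .$$

The policy class is

$$\Pi_d=\{x\mapsto\mathbf 1(w'x\geqslant c):\ w\in\mathbb R^d,\ c\in\mathbb R\},$$

which has VC dimension $d+1$. The *regret* of $\pi$ is $R(\pi)=\sup_{\Pi_d}V-V(\pi)$.

For a data-dependent rule $\hat\pi_n\in\Pi_d$, define the *slack*

$$\Delta_n=\max_{\Pi_d}\tilde V_n-\tilde V_n(\hat\pi_n).$$

EWM has $\Delta_n=0$, however ties are broken. A positive slack accommodates estimated scores; see Remark 2.

The distribution of $(X,\Gamma)$ may change with $n$, but the positive constants $c_0$ and $C_0$ do not. We write $|\cdot|$ for the Euclidean norm.

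**Assumption 2.1** (Dimension and Moments). *$d\to\infty$, $d/n\to0$, and $\mathbb E[\Gamma^4]\leqslant C_0$.*

Our second result needs a regular boundary. Write $X=(X_0,U_2,\dots,U_d)$ and $U=(1,U_2,\dots,U_d)$. For $\beta\in\mathbb R^d$, let $\pi_\beta(x)=\mathbf 1(x_0\geqslant\beta'u)$.

**Assumption 2.2** (Regular Boundary).

1. *(Covariates) $X$ has a density $f$ with respect to Lebesgue measure times $\mu$. Under the probability measure $\mu$, the variables $U_2,\dots,U_d$ are independent, with mean zero, variance one, and fourth moment at most $C_0$.*

2. *(Identification) There is an optimal rule $\pi^*=\pi_{\beta^*}$, and $R(\pi_\beta)\geqslant c_0\min(|\beta-\beta^*|^2,1)$ for all $\beta$. Every other rule in $\Pi_d$ has regret at least $c_0$.*

3. *(Smoothness) Let $a(x)=\tau(x)f(x)$ and $b(x)=\mathbb E[\Gamma^2\mid X=x]f(x)$. There are functions $a_0,a_1,b_0$ such that, for all $t$ and $u$,*
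$$|a(\beta^{*\prime}u+t,u)-a_0(u)-a_1(u)t|\leqslant C_0t^2,\qquad |b(\beta^{*\prime}u+t,u)-b_0(u)|\leqslant C_0|t|.$$
*Moreover, $|a_0|,|a_1|,b\leqslant C_0$ and $\mathbb E_\mu[b_0]\geqslant c_0$.*

The scalars in (2) are

$$s=\mathbb E_\mu[b_0(U)],\qquad\kappa=\mathbb E_\mu[a_1(U)].$$

Both are features of the optimal index $T=X_0-\beta^{*\prime}U$. If $f_T$ is its density, then

$$s=f_T(0)\,\mathbb E[\Gamma^2\mid T=0],\qquad \kappa=\frac{d}{dt}\Big\{f_T(t)\,\mathbb E[\tau(X)\mid T=t]\Big\}\Big|_{t=0}.$$

The covariates $U_j$ may be discrete, and they may be dependent through $f$. Since $\Pi_d$ is invariant under invertible affine maps, the assumption need only hold after such a map.

**Example 1** (Correct Specification). Suppose that parts 1 and 3 hold. Suppose also that $a(\beta^{*\prime}u+t,u)$ has the sign of $t$, and has absolute value at least $c|t|$ for $|t|\leqslant c$. Then

$$R(\pi_{\beta^*+v})\geqslant\tfrac c2\,\mathbb E_\mu\big[\min\{(v'U)^2,c^2\}\big].$$

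By the Paley–Zygmund inequality, this is at least a constant times $\min(|v|^2,1)$. Any other rule is nonincreasing in $x_0$, so for each $u$ it errs on one whole side of the cutoff. Thus part 2 holds. With a binary outcome $Y$ and $\Gamma=2Y-1$, this is the setting of maximum score estimation. ■

## 3 Exact Regret and Complexity Selection

### 3.1 Implementation

AWM fits each candidate class on an estimation sample of size $n_E$. It then keeps the fitted rule with the highest empirical welfare on the remaining observations. The following alternative fits the selected rule on all the data. Its numerical constants come from Theorem 2.

**Algorithm 1** (Akaike-Type Selection).

**Input:** *A sample of even size $n$; classes $\Pi_{d_1}\subset\dots\subset\Pi_{d_K}$ that use nested sets of covariates.*

**Output:** *A rule $\hat\pi_n^{A}$.*

1. *For each $k$, compute the full-sample EWM rule $\hat\pi_k$ and its empirical welfare $\hat m_k$.*
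2. *Split the sample in half. Let $\hat m_k^{(1)}$ and $\hat m_k^{(2)}$ be the maximal empirical welfare over $\Pi_{d_k}$ in the two halves, and set*
$$\hat\rho_k=\frac{(\hat m_k^{(1)}+\hat m_k^{(2)})/2-\hat m_k}{3(2^{2/3}-1)}.$$
3. *Return $\hat\pi_n^A=\hat\pi_{\hat k}$, where $\hat k$ maximizes $\hat m_k-4\hat\rho_k$.* ■

### 3.2 Theoretical Guarantees

Fix $\sigma>0$ and $C_0\geqslant\max(1,\sigma^4)$. Let $\mathbf P_d$ contain all distributions of $(X,\Gamma)$ such that $\mathbb E[\Gamma^2]\leqslant\sigma^2$, $\mathbb E[\Gamma^4]\leqslant C_0$, and $X$ has density at most $C_0$ with respect to some nondegenerate Gaussian distribution. No smoothness is imposed.

**Theorem 1** (Worst-Case Regret). *Let $d\to\infty$, $d/n\to0$, and $\sup_{P\in\mathbf P_d}\mathbb E_P[\Delta_n]=o(\sqrt{d/n})$. Then, with $C_*$ as in (1),*

$$\sup_{P\in\mathbf P_d}\mathbb E_P[R(\hat\pi_n)]=(C_*+o(1))\,\sigma\sqrt{\frac dn}.$$

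The supremum is approached by randomized experiments with two-valued outcomes in which a first-best rule is linear. Treatment effects there are confined to a thin band around the cutoff, and EWM prefers a rule that fits noise. In particular, no universal constant for EWM over VC classes can be smaller than $C_*$.

The next result describes each regular data-generating process.

**Theorem 2** (Regret at a Regular Boundary). *Let Assumptions 2.1 and 2.2 hold, let $\rho_n$ be as in (2), and let $\mathbb E[\Delta_n]=o((d/n)^{2/3})$. Then:*

1. *$\mathbb E\,|R(\hat\pi_n)/\rho_n-1|\to0$.*
2. *With probability tending to one, $\hat\pi_n=\pi_{\hat\beta}$ for some $\hat\beta$, and $|\hat\beta-\beta^*|^2=(2\rho_n/\kappa)(1+o_P(1))$.*
3. *$\tilde V_n(\hat\pi_n)-\tilde V_n(\pi^*)=3\rho_n(1+o_P(1))$.*

The estimated rule thus appears better than the optimal one by $3\rho_n$, and is in fact worse by $\rho_n$. The correction for overfitting is four times the regret, compared with twice the regret in the smooth models of Akaike (1973).

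For the classes in Algorithm 1, let $\pi_k^*$ and $\rho_k$ be the optimal rule and the quantity (2) for $\Pi_{d_k}$. Measure regret against the largest class, $R_K(\pi)=V(\pi_K^*)-V(\pi)$, and let $A_k=R_K(\pi^*_k)$.

**Corollary 1** (Exact Oracle Property). *Let $K$ be fixed, let the scores be observed, and let Assumptions 2.1 and 2.2 hold for each class. Then*

$$R_K(\hat\pi_n^A)=(1+o_P(1))\min_k(A_k+\rho_k)=(1+o_P(1))\min_kR_K(\hat\pi_k).$$

*If $n_E/n\to\alpha\in(0,1)$, the AWM rule satisfies*

$$R_K(\hat\pi_n^{AWM})=(1+o_P(1))\min_k\big(A_k+\alpha^{-2/3}\rho_k\big).$$

Both theorems use the following inequality, which is not specific to linear rules. For $y\in\mathbb R^N$, write $\max y=\max_jy_j$ and $\operatorname{osc}(y)=\max_jy_j-\min_jy_j$.

**Theorem 3** (Gaussian Comparison). *Let $\xi_1,\dots,\xi_n$ be i.i.d., bounded, centered vectors in $\mathbb R^N$ with $\operatorname{osc}(\xi_i)\leqslant M$. Let $G$ be a centered Gaussian vector with the covariance of $\xi_1$. For every $h\in\mathbb R^N$,*

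$$\Big|\mathbb E\max\Big(h+\sum_{i=1}^n\xi_i\Big)-\mathbb E\max\big(h+\sqrt n\,G\big)\Big|\leqslant9M\log N.$$

The order $\log N$ cannot be improved. With $h=0$, independent random signs as coordinates, and $n=\lceil\log N\rceil$, the first expectation is at most $n$ and the second is asymptotic to $\sqrt2\,n$.

### 3.3 Discussion

For sums of random signs with bounded coefficients, Talagrand (2002) and Sharma (2024) compare expected maxima with an error of order $n^{1/4}(\log N)^{3/4}$ when $\log N\leqslant n$. The recent central limit theorems of Aronow and Lopatto (2026) and Chernozhukov, Chetverikov, Kato, and Koike (2026) approximate probabilities of rectangles. Theorem 3 concerns expectations, and its error does not grow with $n$.

Its proof combines two familiar ideas. One is the log-concavity of choice probabilities (Prékopa, 1973; Caplin and Nalebuff, 1991). The other is the conjugate of a smoothed maximum, which is used in online learning (Abernethy, Lee, Sinha, and Tewari, 2014) and is related to Fernique's functional (see van Handel, 2025). The new step is to perturb this conjugate by a multiple of entropy, which absorbs the entire third-order error.

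The ground state formula that we evaluate is due to Chen and Sen (2017) and Jagannath and Tobasco (2017). It rests on Crisanti and Sommers (1992) and Talagrand (2006). The link between spin glasses and Gaussian fields with isotropic increments appears in Fyodorov and Sommers (2007) and Klimovsky (2012). Kabashima and Shinomoto (1992) studied the exponent $2/3$ for error-minimizing classifiers. The ratio of three to one in Theorem 2 has a one-dimensional counterpart in expectation (see Janson, 2013).

Gardner and Derrida (1988) used the replica method to ask how few random labels a halfspace can misclassify. Montanari and Zhou (2024) give rigorous bounds for related problems with $d/n$ fixed. The proof of Theorem 1 answers the question as $d/n\to0$. For Gaussian points, the expected minimal fraction of errors is $1/2-(C_*+o(1))\sqrt{d/n}$.

**Remark 1** (The Value of Efficiency). The curvature $\kappa$ does not depend on the score. If Theorem 2 applies to two scores $\Gamma_1$ and $\Gamma_2$, the ratio of their regrets is therefore asymptotic to

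$$\left(\frac{\mathbb E[\Gamma_1^2\mid T=0]}{\mathbb E[\Gamma_2^2\mid T=0]}\right)^{2/3}.$$

Under unconfoundedness, the efficient score minimizes $\mathbb E[\Gamma^2\mid X]$ among augmented inverse propensity weighted scores. It thus minimizes the asymptotic regret itself. For linear rules, this answers the question raised in Remark 2 of Ponomarev and Shi (2026). ■

**Remark 2** (Estimated Scores). If $\hat\pi_n$ maximizes a feasible estimate $\hat V_n$, then $\Delta_n\leqslant2\sup_{\Pi_d}|\hat V_n-\tilde V_n|$. Suppose that the cross-fitting bound in Lemma A.9 of Ponomarev and Shi (2026) applies, with first-stage mean squared errors $o(n^{-\zeta_m})$ and $o(n^{-\zeta_g})$ and $\zeta_m+\zeta_g\geqslant1$. Then

$$\mathbb E[\Delta_n]=o\big(\sqrt{d/n}\;n^{-\min(\zeta_m,\zeta_g)/2}+n^{-1/2}\big).$$

This always suffices for Theorem 1. It suffices for Theorem 2 if $\min(\zeta_m,\zeta_g)\geqslant1/4$ and $d\geqslant n^{1/4}$. ■

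## 4 Conclusion

With many covariates, the welfare lost by estimating a linear treatment rule has a closed form, both in the worst case and at a regular boundary. The formulas put exact prices on policy complexity, on inefficient scores, and on holding out data. They describe EWM, and do not determine the minimax constant over all decision rules. We also leave open whether $C_*$ is the worst-case constant for linear rules under every covariate distribution, and what happens when $d/n$ has a positive limit.

## A Appendix

Throughout, $C$ denotes a constant that does not depend on $n$, $d$, or $P$. Let $\mathbb G_n=\sqrt n(\tilde V_n-V)$, and let $\mathbb G$ be the centered Gaussian process with the same covariance. Gaussian processes are taken with continuous paths. The functions $h$ below are Borel in the Euclidean parameters of the rules, so all suprema are measurable.

### A.1 Known Results and Some Refinements

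**Lemma A.1** (VC Classes). *Let $\Pi$ have VC dimension at most $d+1$, where $1\leqslant d\leqslant n$. Let $P_n$ be the empirical measure and $F$ a function of one observation.*

1. *For every probability measure $Q$ and $\varepsilon\leqslant 1$, at most $(C/\varepsilon)^{Cd}$ balls of radius $\varepsilon$ in $L_1(Q)$ are needed to cover $\Pi$.*
2. *$\mathbb E\sup_\Pi|(P_n-P)(F\pi)|\leqslant C\sqrt{\mathbb E[F^2]\,d/n}$.*
3. *If $|F|\leqslant M$, then $\mathbb E\sup_{P|\pi-\tilde\pi|\leqslant d/n}|(P_n-P)(F(\pi-\tilde\pi))|\leqslant CM(d/n)\log(en/d)$.*

*Parts 2 and 3 also hold for the Gaussian process with the same covariance.*

Part 1 is due to Haussler (1995). Part 2 follows from Lemmas A.1 and A.7 of Ponomarev and Shi (2026). Part 3 follows from part 1 and Corollary 5.1 of Chernozhukov, Chetverikov, and Kato (2014). The Gaussian versions follow from Dudley's entropy bound.

Call a centered Gaussian process $Z$ *regular* if its variances are at most $C$ and its covering numbers in the metric $\|Z(u)-Z(v)\|_{L_2}$ are at most $(C/\varepsilon)^{Cd}$. The process $\mathbb G$ is regular, by part 1 with $Q$ proportional to $\Gamma^2dP$. So is any centered Gaussian process on a bounded subset of $\mathbb R^d$ with bounded variances and $\mathbb E(Z(u)-Z(v))^2\leqslant C|u-v|$. For $\varepsilon\leqslant1/2$, put $\omega(\varepsilon)=\varepsilon\sqrt{\log(1/\varepsilon)}$.

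**Lemma A.2** (Gaussian Suprema). *Let $Z$ and $\tilde Z$ be regular processes on the same set, and let $h$ be bounded.*

1. *The expected supremum of $|Z(u)-Z(v)|$ over pairs with $\|Z(u)-Z(v)\|_{L_2}\leqslant\varepsilon$ is at most $C\omega(\varepsilon)\sqrt d$.*
2. *If the index set is a union of $J$ sets $\mathcal U_j$, then $\mathbb E\sup(h+Z)\leqslant\max_j\mathbb E\sup_{\mathcal U_j}(h+Z)+C\sqrt{\log J}$.*
3. *If $\mathbb E(Z(u)-Z(v))^2\leqslant\mathbb E(\tilde Z(u)-\tilde Z(v))^2+\varepsilon^2$ for all $u,v$, then $\mathbb E\sup(h+Z)\leqslant\mathbb E\sup(h+\tilde Z)+C\omega(\varepsilon)\sqrt d$.*

*Proof.* Part 1 is Dudley's bound, and part 2 follows from Gaussian concentration.

For part 3, partition the index set into $J\leqslant(C/\varepsilon)^{Cd}$ cells of diameter at most $\varepsilon$ in both metrics. Pick one point in each cell, and replace $h$ there by its supremum over the cell. Part 1 bounds the error. Add independent $N(0,\varepsilon^2/2)$ variables to $\tilde Z$ at the chosen points. Its increments now dominate those of $Z$, and its expected maximum has grown by at most $\varepsilon\sqrt{\log J}$. Apply the Sudakov–Fernique inequality for vectors with equal means (Chatterjee, 2005). ■

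Let $\Xi(q)=\sum_{p\geqslant1}c_pq^p$, with $c_p\geqslant0$ and $\Xi(1)<\infty$. Let $Z_\Xi$ be the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\Xi(w'\tilde w)$.

**Lemma A.3** (Ground State Formula). *If $\Xi$ is a polynomial, then*

$$\lim_{d\to\infty}\frac{\mathbb E\sup Z_\Xi}{\sqrt d}=\inf_\phi\mathcal P_\Xi(\phi),\qquad \mathcal P_\Xi(\phi)=\frac12\Big(\Xi'(0)\phi(0)+\int_0^1\big(\Xi''\phi+1/\phi\big)\,dq\Big),$$

*where $\phi$ ranges over continuous, positive, nonincreasing, concave functions on $[0,1]$.*

This is Theorem 1 of Chen and Sen (2017), with $\phi(q)=L-\int_0^q\alpha$ in their notation. They use a deterministic linear term of squared strength $\Xi'(0)$. A Gaussian linear term gives the same limit, by rotation invariance and the law of large numbers.

**Lemma A.4** (Two Ground States). *The limit of $\mathbb E\sup Z_\Xi/\sqrt d$ equals $\sqrt{2\boldsymbol\pi}\,C_*$ for $\Xi(q)=\arcsin q$. It equals $3^{3/4}$ for $\Xi(q)=1-\sqrt{1-q}$.*

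*Proof.* Both functions have nonnegative Taylor coefficients, $\Xi'(0)>0$, and $\Xi(1)-\Xi(q)\leqslant C\sqrt{1-q}$. Let $\Xi_m$ be the Taylor polynomial of degree $m$. The process with covariance $\Xi-\Xi_m$ is regular uniformly in $m$, and its variance tends to zero. By Lemma A.2(1), the required limit is $\lim_m\inf_\phi\mathcal P_{\Xi_m}(\phi)$.

Let $q_0$ minimize $\Xi'(q)/q$ on $(0,1)$, and put $\gamma^2=\Xi'(q_0)/q_0=\Xi''(q_0)$. We claim that if $(\Xi'')^{-1/2}$ is decreasing and concave on $[q_0,1]$, the limit is

$$\gamma q_0+\int_{q_0}^1\sqrt{\Xi''(q)}\,dq.\tag{A.1}$$

For the upper bound, take $\phi(q)=\Xi''(\max(q,q_0))^{-1/2}$. Then $\phi+\varepsilon$ is admissible. Letting $\varepsilon\to0$ gives $\inf\mathcal P_{\Xi_m}\leqslant\mathcal P_{\Xi_m}(\phi)\leqslant\mathcal P_\Xi(\phi)$, and the last quantity equals (A.1).

For the lower bound, let $\gamma_m^2=\min_{0<q\leqslant q_0}\Xi_m'(q)/q$. Then $F(q)=\Xi_m'(q)-\gamma_m^2q$ is nonnegative on $[0,q_0]$. For any admissible $\phi$, use $1/\phi\geqslant2\gamma_m-\gamma_m^2\phi$ on $[0,q_0]$, and the arithmetic–geometric mean inequality on $[q_0,1]$. This gives

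$$\mathcal P_{\Xi_m}(\phi)\geqslant\gamma_mq_0+\int_{q_0}^1\sqrt{\Xi_m''}\,dq+\frac12\Big(F(0)\phi(0)+\int_0^{q_0}F'\phi\,dq\Big).$$

The bracket equals $F(q_0)\phi(q_0)-\int_0^{q_0}F\,d\phi\geqslant0$. As $m\to\infty$, the other terms converge to (A.1), because $\Xi_m'/\Xi'\to1$ uniformly on $[0,q_0]$ and $\Xi_m''\uparrow\Xi''$. This proves the claim.

For $\Xi=\arcsin$, we have $q_0=1/\sqrt2$ and $\gamma=\sqrt2$. The function $\phi=(\Xi'')^{-1/2}=(1-q^2)^{3/4}q^{-1/2}$ is decreasing, and

$$\frac{\phi''}{\phi}=\frac34\left(\frac1{q^2}-\frac{q^2}{(1-q^2)^2}\right).$$

This is nonpositive exactly when $q\geqslant q_0$. With $q=\cos x$, the value (A.1) becomes $1+\int_0^{\boldsymbol\pi/4}\sqrt{\cot x}\,dx=\sqrt{2\boldsymbol\pi}\,C_*$.

For $\Xi=1-\sqrt{1-q}$, we have $q_0=2/3$, and $(\Xi'')^{-1/2}=2(1-q)^{3/4}$ is decreasing and concave. The value (A.1) is $3^{-1/4}+2\cdot3^{-1/4}=3^{3/4}$. ■

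### A.2 Proof of Theorem 3

Assume $N\geqslant2$ and $M>0$, and let $\xi$ be a copy of $\xi_1$. Set $\theta=2M$ and

$$\psi_t(z)=\mathbb E\Big[\theta\log\sum_je^{(z_j+\sqrt tG_j)/\theta}\Big],\qquad q_t(z)=\nabla\psi_t(z).$$

Thus $q_{t,j}(z)=\mathbb E[w_j(z+\sqrt tG)]$, where $w_j(z)=e^{z_j/\theta}/\sum_ke^{z_k/\theta}$. Each $w_j$ is log-concave. By Prékopa's theorem that marginals of log-concave functions are log-concave, so is each $q_{t,j}$.

**Lemma A.5** (Quadratic Approximation). *Let $\operatorname{osc}(\zeta)\leqslant M$, $p=q_t(z)$, $\tilde p=q_t(z+\zeta)$, and $A=\nabla^2\psi_t(z)$. Let $\mathcal K=\sum_j\tilde p_j\log(\tilde p_j/p_j)$. Then, for all $x\in\mathbb R^N$,*

$$|(\tilde p-p-A\zeta)'x|\leqslant2\operatorname{osc}(x)\,\mathcal K,\qquad \big|\psi_t(z+\zeta)-\psi_t(z)-p'\zeta-\tfrac12\zeta'A\zeta\big|\leqslant M\mathcal K.$$

*Proof.* For $u\in[0,1]$, put $p(u)=q_t(z+u\zeta)$ and $k(u)=\sum_jp_j\log(p_j/p_j(u))$. Log-concavity gives $u(A\zeta)_j\geqslant p_j\log(p_j(u)/p_j)$. Hence

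$$(p(u)-p-uA\zeta)_j\leqslant p_j(u)-p_j-p_j\log(p_j(u)/p_j).$$

The left-hand sides sum to zero. The right-hand sides are nonnegative and sum to $k(u)$. Therefore

$$|(p(u)-p-uA\zeta)'x|\leqslant\operatorname{osc}(x)\,k(u).\tag{A.2}$$

Log-concavity also makes $k$ convex, so $k(u)\leqslant uk(1)$.

The numbers $l_j=\log(\tilde p_j/p_j)$ satisfy $|l_j|\leqslant\operatorname{osc}(\zeta)/\theta\leqslant1/2$. Consequently,

$$k(1)=\sum_jp_jl_j^2\int_0^1ue^{(1-u)l_j}du\leqslant2\sum_jp_jl_j^2\int_0^1ue^{ul_j}du=2\mathcal K.$$

The first claim is (A.2) at $u=1$. The second follows by integrating (A.2) over $u$ with $x=\zeta$. ■

*Step 1: An entropy-corrected potential.* For $p$ in the open simplex, let

$$\mathcal H(p)=-\sum_jp_j\log p_j,\qquad\mathcal F_t(p)=\min_z\{\psi_t(z)-p'z\}.$$

Modulo constant vectors, the objective is coercive and has a positive definite Hessian. Its minimizer $z$ is therefore unique up to constants, solves $q_t(z)=p$, and depends smoothly on $(t,p)$. By the envelope theorem and the heat equation,

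$$\nabla_p\mathcal F_t(p)=-z\ \text{ modulo constants},\qquad\partial_t\mathcal F_t(p)=\tfrac12\mathbb E[\xi'A\xi]\in[0,M],$$

where $A=\nabla^2\psi_t(z)$. For $\lambda\in\{-M,5M\}$, define

$$\Phi_t(y)=\max_p\{p'y+\mathcal F_t(p)+\lambda\mathcal H(p)\}.$$

This maximum is attained in the open simplex. Indeed, $q_{t,j}(z)/w_j(z)$ is bounded away from zero and infinity uniformly in $z$. So $z-\theta\log p$ has bounded oscillation, and $\mathcal F_t-\theta\mathcal H$ is Lipschitz. The objective is thus a Lipschitz function plus $(\theta+\lambda)\mathcal H$. Since $\theta+\lambda>0$, it has infinite inward slope at the boundary.

*Step 2: One observation.* Let $p=q_t(z)$ attain $\Phi_t(y)$. The first-order condition says that $y-z-\lambda\log p$ is a constant vector. It follows that for any $\tilde p=q_t(z+\zeta)$, the objective at $(y+\xi,\tilde p)$ exceeds $\Phi_t(y)$ by exactly

$$\psi_t(z+\zeta)-\psi_t(z)+\tilde p'(\xi-\zeta)-\lambda\mathcal K.\tag{A.3}$$

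For $\lambda=-M$, take $\zeta=\xi$. Lemma A.5 gives

$$\Phi_t(y+\xi)-\Phi_t(y)\geqslant p'\xi+\tfrac12\xi'A\xi.$$

For $\lambda=5M$, let $\tilde p$ attain $\Phi_t(y+\xi)$. Subtracting the two first-order conditions shows that $\xi-\zeta-\lambda\log(\tilde p/p)$ is constant. We have $\tilde p_j\geqslant p_j$ at a coordinate where $\zeta$ is largest, and $\tilde p_j\leqslant p_j$ where it is smallest. Hence $\operatorname{osc}(\zeta)\leqslant\operatorname{osc}(\xi)\leqslant M$, and $\operatorname{osc}(\xi-\zeta)\leqslant2M$. Applying both parts of Lemma A.5 to (A.3),

$$\Phi_t(y+\xi)-\Phi_t(y)\leqslant p'\xi+\tfrac12\zeta'A\zeta+\zeta'A(\xi-\zeta)+(M+4M-\lambda)\mathcal K\leqslant p'\xi+\tfrac12\xi'A\xi.$$

The last step uses $(\xi-\zeta)'A(\xi-\zeta)\geqslant0$.

The function $\Phi$ is Lipschitz in $(t,y)$. Wherever $\partial_t\Phi_t(y)$ exists, it equals $\partial_t\mathcal F_t(p)$ at any maximizer $p$. Thus, for each $y$ and almost every $t$,

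$$\mathbb E\,\Phi_t(y+\xi)-\Phi_t(y)-\partial_t\Phi_t(y)\quad\text{is }\geqslant0\text{ if }\lambda=-M,\ \text{ and }\leqslant0\text{ if }\lambda=5M.\tag{A.4}$$

*Step 3: A Poisson number of observations.* Let $S_k=\xi_1+\dots+\xi_k$, and let $\nu_t$ be an independent Poisson process of rate one. The function $t\mapsto\mathbb E\,\Phi_{n-t}(h+S_{\nu_t})$ is absolutely continuous on $[0,n]$. Its derivative is almost everywhere the expectation of (A.4) at $(n-t,h+S_{\nu_t})$. So $\mathbb E\,\Phi_0(h+S_{\nu_n})$ is at least $\Phi_n(h)$ if $\lambda=-M$, and at most $\Phi_n(h)$ if $\lambda=5M$.

Note that $\mathcal F_0=\theta\mathcal H$, $\psi_n(h)=\max_p\{p'h+\mathcal F_n(p)\}$, and $0\leqslant\mathcal H\leqslant\log N$. Also, $\psi_n(h)-\mathbb E\max(h+\sqrt nG)$ lies in $[0,\theta\log N]$. Therefore

$$-2M\log N\leqslant\mathbb E\max(h+S_{\nu_n})-\mathbb E\max(h+\sqrt nG)\leqslant7M\log N.$$

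*Step 4: A fixed number of observations.* The sequence $m_k=\mathbb E\max(h+S_k)$ is nondecreasing, by Jensen's inequality. For $j\leqslant k$, we have $\mathbb E[S_j\mid S_k]=(j/k)S_k$. Hence

$$m_j\geqslant\mathbb E\max\big(h+\tfrac jkS_k\big)\geqslant m_k-\big(1-\tfrac jk\big)\mathbb E\max S_k .$$

Hoeffding's lemma, applied to differences from the first coordinate, gives $\mathbb E\max S_k\leqslant M\sqrt{2k\log N}$. So $|m_k-m_n|\leqslant M|k-n|\sqrt{2\log N/n}$ for all $k$. Since $\mathbb E|\nu_n-n|\leqslant\sqrt n$, replacing $\nu_n$ by $n$ costs at most $M\sqrt{2\log N}\leqslant2M\log N$. ■

We use Theorem 3 in the following form. For bounded $h:\Pi_d\to\mathbb R$, let

$$\mathcal M(h)=\mathbb E\sup_{\Pi_d}\big(V+h+\mathbb G/\sqrt n\big).$$

**Lemma A.6** (Transfer to the Gaussian Problem). *Let Assumption 2.1 hold, and put $\delta_n=C(d/n)^{3/4}\log(en/d)$. Uniformly in $h$,*

$$\big|\mathbb E\sup_{\Pi_d}(\tilde V_n+h)-\mathcal M(h)\big|\leqslant\delta_n,\qquad \mathbb E[h(\hat\pi_n)]\leqslant\mathcal M(h)-\mathcal M(0)+2\delta_n+\mathbb E[\Delta_n].$$

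*Proof.* Keep the deterministic part $V+h$ fixed. In both centered processes, clip $\Gamma$ at $\pm M$, where $M=(n/d)^{1/4}$. The part removed has second moment at most $C_0/M^2$. By Lemma A.1(2), clipping costs $C(d/n)^{3/4}$.

Partition $\Pi_d$ into $N$ cells of $L_1(P)$-diameter at most $d/n$, with $\log N\leqslant Cd\log(en/d)$. Keep one rule in each cell, and replace $V+h$ there by its supremum over the cell. This step costs $CM(d/n)\log(en/d)$ by Lemma A.1(3). Theorem 3 compares the resulting maxima with an error of the same order, which proves the first claim.

The second claim follows from $h(\hat\pi_n)\leqslant\sup(\tilde V_n+h)-\sup\tilde V_n+\Delta_n$. ■

### A.3 Proof of Theorem 1

By scaling and affine invariance, take $\sigma=1$ and let the reference distribution be $Q=N(0,I_d)$. Write rules as $\mathbf 1(w'x\geqslant c)$, with $|w|=1$ and $c\in[-\infty,\infty]$. By Plackett's identity, two such rules with the same cutoff disagree with $Q$-probability

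$$\int_{w'\tilde w}^1\frac{e^{-c^2/(1+q)}}{\boldsymbol\pi\sqrt{1-q^2}}\,dq\leqslant\frac{\arccos(w'\tilde w)}{\boldsymbol\pi},\tag{A.5}$$

with equality at $c=0$. The right-hand side is the increment variance of $Z=Z_{\arcsin}/\sqrt{2\boldsymbol\pi}$. By Lemma A.4, $\mathbb E\sup Z=(C_*+o(1))\sqrt d$.

*Upper bound.* We have $\mathbb E[R(\hat\pi_n)]\leqslant\mathbb E\sup\mathbb G_n/\sqrt n+\mathbb E[\Delta_n]$. By Lemma A.6 with $h=-V$, it suffices to show that $\mathbb E\sup\mathbb G\leqslant(C_*+o(1))\sqrt d$ uniformly over $\mathbf P_d$.

Let $b(x)=\mathbb E[\Gamma^2\mid X=x]\,(dP_X/dQ)(x)$. Then $\mathbb E_Q[b]\leqslant1$ and $\|b\|_{L_2(Q)}\leqslant C$. The increment variance of $\mathbb G$ is at most $\mathbb E_Q[b\,|\pi-\tilde\pi|]$.

We reduce $b$ to a function of boundedly many coordinates, by the energy-increment argument of Frieze and Kannan (1999). Fix $\varepsilon$. For a subspace $F$, let $b_F$ be the conditional expectation of $b$ under $Q$ given the projection of $X$ onto $F$. Start from $F=\{0\}$. Enlarge $F$ by at most two dimensions whenever this changes $b_F$ by more than $\varepsilon^2$ in $L_2(Q)$. Each step raises $\|b_F\|^2$ by more than $\varepsilon^4$, so the procedure stops with $\dim F\leqslant C/\varepsilon^4$. Any two rules depend on only two directions, so

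$$\mathbb E_Q[b\,|\pi-\tilde\pi|]\leqslant\mathbb E_Q[b_F|\pi-\tilde\pi|]+\varepsilon^2.$$

Fix $w_0\in F$, $t>0$, and $c$. Consider the family of rules $\mathbf 1((w_0+te)'x\geqslant c)$, indexed by unit vectors $e\in F^\perp$. Conditional on the projection of $X$ onto $F$, these rules compare $e'X$ with a common cutoff. By (A.5), the increment variance of $\mathbb G$ on the family is at most $\arccos(e'\tilde e)/\boldsymbol\pi+\varepsilon^2$. By Lemma A.2(3), its expected supremum on the family is at most $(C_*+o(1)+C\omega(\varepsilon))\sqrt d$.

Finally, $\mathbb E_Q[b\,|\pi-\tilde\pi|]\leqslant C\,Q(\pi\neq\tilde\pi)^{1/2}$, and

$$Q(\pi\neq\tilde\pi)\leqslant|w-\tilde w|+|Q(\pi=1)-Q(\tilde\pi=1)|.$$

Discretizing $(w_0,t,c)$ therefore gives finitely many families that approximate every rule within $\varepsilon$ in the metric of $\mathbb G$. Their number does not depend on $d$ or $P$. Apply Lemma A.2(1) and (2), and let $\varepsilon\to0$.

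*Lower bound.* Fix $\ell\in(0,C_*)$ and a small $\varepsilon>0$. Let $X\sim Q$, and let $\Gamma\in\{-1,1\}$ have conditional mean

$$\tau(x)=\sqrt{\frac dn}\;\frac{\ell\,\operatorname{sign}(x_1)\,\mathbf 1(|x_1|\leqslant\varepsilon^2)}{Q(0\leqslant X_1\leqslant\varepsilon^2)}.$$

For large $n$, this defines a member of $\mathbf P_d$. The variable $\Gamma$ is the doubly robust score of the experiment with propensity $1/2$ and $Y(1)=-Y(0)=\Gamma/2$.

Put $\bar V=V\sqrt{n/d}$. Its maximum is $\ell$, attained by $\mathbf 1(x_1\geqslant0)$. Let $\mathcal B$ be the set of nonconstant rules with $1-w_1^2<\varepsilon^2$. For $\pi\notin\mathcal B$, the function $x_1\mapsto Q(\pi=1\mid X_1=x_1)$ is $(1/\varepsilon)$-Lipschitz. Hence $|\bar V(\pi)|\leqslant2\ell\varepsilon$ outside $\mathcal B$.

Each rule in $\mathcal B$ disagrees with a threshold rule in $x_1$ with probability at most $2\varepsilon$. By Lemmas A.1(2) and A.2(1),

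$$\mathbb E\sup_{\mathcal B}\mathbb G\leqslant C\omega(\sqrt{2\varepsilon})\sqrt d+C.$$

On rules with $c=0$, the increment variances of $\mathbb G$ and $Z$ differ by $O(d/n)$. So $\mathbb E\sup\mathbb G\geqslant(C_*-o(1))\sqrt d$, by Lemma A.2(3). For small $\varepsilon$, Lemma A.2(2) gives the same lower bound on $\mathcal B^c$.

Let $\delta=(C_*-\ell)/2$. For small $\varepsilon$ and large $n$, the preceding bounds imply

$$\mathbb E\sup_{\mathcal B}\big(\bar V+\delta+\mathbb G/\sqrt d\big)\leqslant\mathbb E\sup_{\mathcal B^c}\big(\bar V+\mathbb G/\sqrt d\big).$$

Take $h=\delta\sqrt{d/n}\,\mathbf 1_{\mathcal B}$. Lemma A.2(2) gives $\mathcal M(h)-\mathcal M(0)=o(\sqrt{d/n})$, so $P(\hat\pi_n\in\mathcal B)\to0$ by Lemma A.6. Thus

$$\mathbb E[R(\hat\pi_n)]\geqslant(\ell-2\ell\varepsilon-o(1))\sqrt{d/n}.$$

Let $\varepsilon\to0$, and then $\ell\to C_*$. ■

### A.4 Proof of Theorem 2

Let $B_\Lambda$ be the centered ball of radius $\Lambda$ in $\mathbb R^d$. The next lemma splits it into polynomially many cells, on each of which the noise is nearly isotropic.

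**Lemma A.7** (Near Isotropy). *Fix $\Lambda,\varepsilon>0$. There is $J=J(\Lambda,\varepsilon,C_0)$ and a partition of $B_\Lambda$ into at most $(2d)^J$ cells such that every difference $z$ of two points in one cell satisfies*

$$\Big|\mathbb E_\mu\big[b_0(U)|z'U|\big]-s\sqrt{2/\boldsymbol\pi}\,|z|\Big|\leqslant\varepsilon.$$

*Proof.* Call $z$ *flat* if $|z|\leqslant2\Lambda$ and $\max_j|z_j|\leqslant\eta$. As $\eta\to0$, uniformly in $d$, $\mu$, and flat $z,\tilde z$,

$$\mathbb E_\mu|z'U|-\sqrt{2/\boldsymbol\pi}\,|z|\to0,\qquad \mathbb Cov_\mu(|z'U|,|\tilde z'U|)\to0\ \text{ provided }|z'\tilde z|\leqslant\eta.$$

Both limits follow along subsequences from Lyapunov's central limit theorem. Bounded fourth moments give uniform integrability, and the constant coordinate of $U$ contributes at most $\eta$.

Call a flat $z$ *exceptional* if $|\mathbb Cov_\mu(b_0,|z'U|)|>\varepsilon/2$. Suppose that $z_1,\dots,z_m$ are exceptional and $|z_i'z_j|\leqslant\eta$ for $i\neq j$. With suitable signs, the Cauchy–Schwarz inequality gives

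$$\frac{m\varepsilon}2<\mathbb Cov_\mu\Big(b_0,\sum_j\pm|z_j'U|\Big)\leqslant C_0\big(4\Lambda^2m+m^2o_\eta(1)\big)^{1/2}.$$

For small $\eta$, this bounds $m$ in terms of $(\Lambda,\varepsilon,C_0)$. Take such a list of maximal length. Any flat $z$ with $|z'z_j|\leqslant\eta$ for all $j$ is then not exceptional, so it satisfies the required bound when $\eta$ is small.

To define the cells, round each coordinate of $v\in B_\Lambda$ toward zero to a multiple of $\eta/2$. Also round each $v'z_j$ down to a multiple of $\eta$. At most $4\Lambda^2/\eta^2$ rounded coordinates are nonzero, which gives the stated count. ■

*Step 1: Local expansions.* Let $H=\mathbb E_\mu[a_1(U)UU']$. We have

$$R(\pi_{\beta^*+v})=\mathbb E_\mu\int_0^{v'U}a(\beta^{*\prime}U+t,U)\,dt.$$

The term linear in $v$ vanishes because $\beta^*$ is optimal. Since $\mathbb E_\mu|v'U|^3\leqslant C|v|^3$, Assumption 2.2 gives

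$$R(\pi_{\beta^*+v})=\tfrac12v'Hv+O(|v|^3),\qquad 2c_0I\preceq H\preceq C_0I.\tag{A.6}$$

Integrating $b$ between the two cutoffs in the same way,

$$\mathbb E\big[\Gamma^2|\pi_{\beta^*+v}-\pi_{\beta^*+\tilde v}|\big]=\mathbb E_\mu\big[b_0|(v-\tilde v)'U|\big]+O(|v|^2+|\tilde v|^2).\tag{A.7}$$

The left-hand side of (A.7) is also at most $C_0|v-\tilde v|$. Together with Assumption 2.2(2), this yields

$$\mathbb E\big[\Gamma^2|\pi-\pi^*|\big]\leqslant C\sqrt{R(\pi)}\quad\text{for all }\pi\in\Pi_d.\tag{A.8}$$

The matrix $H-\kappa I$ has entries $\mathbb E_\mu[a_1(U_iU_j-\mathbf 1(i=j))]$. Apply Bessel's inequality separately to the orthogonal systems $(U_iU_j)_{i<j}$ and $(U_j^2-1)_j$. It shows that the Frobenius norm of $H-\kappa I$ is at most $C$.

Let $F$ be spanned by the eigenvectors of $H$ whose eigenvalues differ from $\kappa$ by more than $d^{-1/4}$. Then $\dim F\leqslant C\sqrt d$, and hence $\kappa\geqslant c_0$ for large $d$. By passing to subsequences, we may assume that $s$ and $\kappa$ converge to positive limits. We denote the limits by the same letters.

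*Step 2: Normalization.* Put

$$r=(d/n)^{1/3},\qquad\bar R=R/r^2,\qquad L(\pi)=\frac{\mathbb G(\pi)-\mathbb G(\pi^*)}{\sqrt{rd}}.$$

Identify $\pi_{\beta^*+rv}$ with $v$. Since $r^2\sqrt n=\sqrt{rd}$,

$$\mathcal M(r^2h)=V(\pi^*)+r^2\,\mathbb E\sup(L-\bar R+h).$$

Let $\chi=\sqrt s\,(27/\boldsymbol\pi)^{1/4}$ and $g(t)=\chi\sqrt t-\kappa t^2/2$. The unique maximizer of $g$ is $t_*=(\chi/(2\kappa))^{2/3}$. A direct calculation gives

$$\rho_*:=\frac{\kappa t_*^2}2=\frac34\Big(\frac{s^2}{2\boldsymbol\pi\kappa}\Big)^{1/3},\qquad g(t_*)=3\rho_*.$$

Fix $\varepsilon>0$. Let $\mathcal B$ contain all rules in $\Pi_d$ except those $v$ with $|\bar R(v)-\rho_*|\leqslant\varepsilon$ and $\big||v|-t_*\big|\leqslant\varepsilon$. Let $h=(1+\bar R)\mathbf 1_{\mathcal B}$. Steps 3–5 show that, for some $\delta\in(0,1/2]$,

$$\liminf\mathbb E\sup(L-\bar R)\geqslant3\rho_*\geqslant\limsup\mathbb E\sup(L-\bar R+\delta h).\tag{A.9}$$

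*Step 3: Localization.* Cover the rules outside $B_\Lambda$ by the shells $t<|v|\leqslant2t$, with $t=2^j\Lambda\leqslant1/r$, and by one further set containing all remaining rules. Assign $t=1/r$ to that set. On each of these sets,

$$\bar R\geqslant c_0t^2,\qquad\mathbb E\sup L\leqslant C\sqrt t,\qquad\mathbb Var(\sup L)\leqslant Ct/d.$$

The second bound follows from Dudley's bound on the shells, and from Lemma A.1(2) on the last set. The third is Gaussian concentration.

For $\delta\leqslant1/2$, we have $-\bar R+\delta h\leqslant1-\bar R/2$. Fix $\Lambda>t_*$ so large that $C\sqrt t+1\leqslant c_0t^2/4$ for all $t\geqslant\Lambda$. A centered variable $Y$ satisfies $\mathbb E(Y-m)_+\leqslant\mathbb Var(Y)/(4m)$ for $m>0$. So on each set, the positive part of $\sup(L-\bar R+\delta h)$ has mean at most $C/(td)$. These bounds sum to $O(1/d)$. The objective is nonnegative at $v=0$, so it suffices to prove (A.9) with the suprema restricted to $B_\Lambda$.

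*Step 4: An isotropic process.* Let $W$ be Lévy's Brownian motion on $\mathbb R^d$, the centered Gaussian process with $W(0)=0$ and $\mathbb E(W(v)-W(\tilde v))^2=|v-\tilde v|$. Put

$$L_0=\sqrt s\,(2/\boldsymbol\pi)^{1/4}\,W/\sqrt d.$$

By (A.6) and (A.7), the increment variance of $\sqrt d\,L$ is $\mathbb E_\mu[b_0|(v-\tilde v)'U|]+o(1)$, uniformly on $B_\Lambda$. Apply Lemma A.2(3), in both directions, on each cell from Lemma A.7. Combine the cells by Lemma A.2(2). Since the tolerance in Lemma A.7 is arbitrary,

$$\mathbb E\sup_{B_\Lambda}(L+\varphi)-\mathbb E\sup_{B_\Lambda}(L_0+\varphi)\to0\quad\text{uniformly over bounded }\varphi.\tag{A.10}$$

*Step 5: Evaluation.* Write $v=v_1+v_2$, with $v_1\in F$ and $v_2\in F^\perp$. By (A.6), uniformly on $B_\Lambda$,

$$\bar R(v)=\tfrac12v_1'Hv_1+\tfrac\kappa2|v_2|^2+o(1).\tag{A.11}$$

On a sphere of radius $t$, the process $W$ has the same increments as $(t/\sqrt2)^{1/2}Z_\Xi$, with $\Xi(q)=1-\sqrt{1-q}$. Since $\dim F=o(d)$, Lemma A.4 shows that the expected supremum of $L_0$ over any sphere $\{v_1+v_2:|v_2|=t\}$ is

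$$\sqrt s\,(2/\boldsymbol\pi)^{1/4}\,2^{-1/4}\,3^{3/4}\sqrt t+o(1)=\chi\sqrt t+o(1),$$

uniformly in $v_1$ and $t\leqslant\Lambda$. Taking $v_1=0$ and $t=t_*$, and using (A.10), proves the first inequality in (A.9).

For the second, partition the pairs $(v_1,|v_2|)$ into $e^{o(d)}$ cells of diameter $\eta$. The points $v$ in one cell lie within $\eta$ of one such sphere. Apply Lemma A.2(1) and (2), and let $\eta\to0$. With (A.10) and (A.11), this gives

$$\mathbb E\sup_{B_\Lambda}(L-\bar R+\delta h)\leqslant\sup_{v\in B_\Lambda}\big\{g(|v_2|)-c_0|v_1|^2+\delta h(v)\big\}+o(1).$$

If $g(|v_2|)-c_0|v_1|^2$ is close to $g(t_*)$, then $v_1$ is small and $|v_2|$ is close to $t_*$. By (A.11), such a $v$ lies outside $\mathcal B$ for large $n$. So on $\mathcal B\cap B_\Lambda$, this expression is at most $g(t_*)-c$, for some $c>0$ that does not depend on $n$. The function $h$ vanishes outside $\mathcal B$ and is uniformly bounded on $B_\Lambda$. For small $\delta$, the supremum on the right is therefore at most $g(t_*)=3\rho_*$. This proves (A.9).

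*Step 6: Return to the sample.* Both $\delta_n$ and $\mathbb E[\Delta_n]$ are $o(r^2)$. Lemma A.6, applied to $\delta r^2h$, and (A.9) give

$$\mathbb E\big[(1+\bar R(\hat\pi_n))\mathbf 1(\hat\pi_n\in\mathcal B)\big]\to0.$$

Since $\varepsilon$ is arbitrary and $\rho_n/r^2\to\rho_*$, parts 1 and 2 follow.

Let $Y=\max\tilde V_n-\tilde V_n(\pi^*)$. Lemma A.6 and (A.9) also give $\mathbb E[Y]/r^2\to3\rho_*$. If $\tilde\pi$ is an exact maximizer of $\tilde V_n$, the Efron–Stein inequality yields

$$\mathbb Var(Y)\leqslant\frac2n\,\mathbb E\big[(P_n+P)\big(\Gamma^2|\tilde\pi-\pi^*|\big)\big].$$

By (A.8) and part 1, the term with $P$ has mean $O(r)$. The class $\{|\pi-\pi^*|:\pi\in\Pi_d\}$ has VC dimension $d+1$. By Lemma A.1(2), the mean of the term with $P_n$ is larger by at most $O(\sqrt{d/n})=O(r)$. Hence $\mathbb Var(Y)=O(r/n)=O(r^4/d)$, which proves part 3. ■

### A.5 Proof of Corollary 1

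Put $T_k=A_k+\rho_k$. By Theorem 2(1), $R_K(\hat\pi_k)=T_k(1+o_P(1))$.

Apply Theorem 2(3) to the full sample and to each half. The empirical welfare of $\pi_k^*$ cancels in the numerator of $\hat\rho_k$, and halving the sample multiplies $\rho_k$ by $2^{2/3}$. Thus $\hat\rho_k=\rho_k(1+o_P(1))$.

Let $\pi\in\Pi_{d_K}$ be independent of a sample of size proportional to $n$, with $R_K(\pi)=O_P(T_k)$. By (A.8) for the largest class, that sample estimates $V(\pi)-V(\pi_K^*)$ with error $O_P(T_k^{1/4}n^{-1/2})$. This error is $o_P(T_k)$, because $n^{2/3}T_k\to\infty$.

Taking $\pi=\pi_k^*$ and using Theorem 2(3),

$$\hat m_k-4\hat\rho_k=\tilde V_n(\pi_K^*)-T_k(1+o_P(1)).$$

The first term does not depend on $k$, and $K$ is fixed. This proves the claim for Algorithm 1.

For AWM, take $\pi$ to be the rule fitted over $\Pi_{d_k}$ on the estimation sample. By Theorem 2(1), its regret is $(A_k+\alpha^{-2/3}\rho_k)(1+o_P(1))$. Its hold-out welfare equals that of $\pi_K^*$, minus this regret, plus $o_P(T_k)$. Maximizing over $k$ gives the second claim. ■
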